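# A sensor threshold for the fundamental lemma of LPV systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel-type data-driven representations of *linear parameter-varying* (LPV) systems are known for shifted-affine dependence, where the scheduling multiplies only measured signals. We determine how far they extend, for noise-free data, to discrete-time models in linear fractional form. Consider models with $n_y$ outputs, order $n\ge n_y$, and $r$ independent scheduled channels that act on unmeasured signals. If $r<n_y$, one fixed quadratic lifting represents a generic system exactly, for every scheduling sequence. A random experiment of length linear in $n$ then almost surely suffices for exact simulation. If $r\ge n_y$, every fixed lifting that is linear in the inputs and outputs needs $2^{\Omega(\sqrt{n/n_y})}$ data columns for a generic system. This holds for arbitrary scheduling functions, window lengths and experiments. For unstructured affine state-space models, the bound is $2^{\Omega(n/n_y)}$.

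## I. Introduction

Willems' Fundamental Lemma [2] describes the finite-horizon behavior of a controllable *linear time-invariant* (LTI) system as the span of the windows of one sufficiently rich trajectory. Its practical value depends on the number of required windows being small. A common way to go beyond LTI systems is to *lift* each window by a fixed feature map and take the span of the lifted windows.

Verhoek, Markovsky, Haesaert and Tóth [1] develop this approach for LPV systems with *shifted-affine* (SA) dependence, building on [3]; see also [4]. Their lifting appends $p(k)\otimes w(k)$ to the measured signal $w(k)$, where $p$ is the scheduling. Affine state-space models can be treated in the same way when the state is measured [5], [6]. Much more general dependence is allowed in [7], but with meromorphic weights for which no systematic computation is available. Extending the computable representation to other dependency classes is posed as an open direction in [1].

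The central case is that of affine and linear fractional state-space models with an unmeasured state, on which most LPV synthesis is based. Their realization theory is developed in, e.g., [8]. The data equations used in LPV subspace identification grow exponentially with the window length [9], [10]. This leaves open whether implicit equations, longer windows, or better scheduling functions could avoid the growth.

We show that the answer is decided by comparing the number $r$ of hidden scheduled channels with the number $n_y$ of outputs. For generic systems and noise-free data, our contributions are:

- **C1:** For $r<n_y$, we give an exact data-driven representation of polynomial size and solve the data-driven simulation problem. The SA input-output models of [1] have $r=0$.
- **C2:** We show that a random experiment of explicit length almost surely provides the required data.
- **C3:** For $r\ge n_y$, we prove that every fixed lifting that is linear in $w$ needs a number of data columns superpolynomial in $n/n_y$. No regularity is assumed of the lifting, and its feature space may be infinite-dimensional.

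Contribution C1 combines the LTI embedding of [1], [3] with strong observability [11] and the known fact that tall systems generically have no zeros [12]. The LTI counterpart of C2 is in [13]. Contribution C3 is the main technical result. It uses the coefficient-rank measure of algebraic complexity [14], and one of its three bounds uses a lemma of Forbes, Shpilka, Tzameret and Wigderson [15]. The bound for arbitrary liftings at the threshold $r=n_y$ rests on a two-sided isoperimetric argument that is, to our knowledge, new.

Section II states the problem. Sections III and IV treat the two sides of the threshold, Section V gives examples, and Section VI concludes. Proofs are in the appendices.

*Notation:* A signal on $[1,L]$ is identified with the vector of its stacked samples. A property holds *generically* if it holds outside a proper algebraic subset of the parameter space. A set is *dense* if it lies in no proper algebraic subset. Logarithms have base 2, and $e_k$ is the $k$th unit vector.

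## II. Problem formulation

### A. System definition and behaviors

Let $w=\mathrm{col}(u,y)$ have $n_u\ge1$ inputs and $n_y\ge1$ outputs, with $n_w=n_u+n_y$. The scheduling takes values in a compact set $\mathbb P\subset\mathbb R^{n_p}$ with nonempty interior. Put $w'=\mathrm{col}(1,p)\otimes w$ and $u'=\mathrm{col}(1,p)\otimes u$, sample by sample. We consider

$$
\begin{aligned}
x(k+1)&=Ax(k)+Bv(k)+Ew'(k),\\
y(k)&=Cx(k)+Dv(k)+Fu'(k),\\
z(k)&=C_zx(k)+D_zv(k)+F_zu'(k),
\end{aligned}\tag{1}
$$

$$
v(k)=\Delta(p(k))z(k),\qquad \Delta(p)=\textstyle\sum_{j=1}^{n_p}p_j\Delta_j. \tag{2}
$$

The signals $x(k)\in\mathbb R^n$, $v(k)\in\mathbb R^r$ and $z(k)$ are not measured, and $n\ge n_y$. The matrices $\Delta_j$ are fixed. We assume that the $r$ channels are independent, meaning that $\Delta(\bar p)$ has rank $r$ for some $\bar p\in\mathbb R^{n_p}$.

A *model class* $\Theta$ is a linear space of parameters $\theta=(A,B,C,C_z,D,D_z,E,F,F_z)$ of the following kind. The matrices $A,B,C,C_z$ and the block $B_u$ of $E$ that multiplies $u$ are free. The matrix $D$ is either free or zero. Each remaining entry is either free or fixed at zero. This covers:

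- SA input-output models in the observer form of [1], with $r=0$;
- standard linear fractional models, with $\Delta(p)=\mathrm{blkdiag}(p_1I_{r_1},\dots,p_{n_p}I_{r_{n_p}})$;
- unstructured affine state-space models, with $D_z=0$ and $\Delta(p)=[\,p_1I_r\ \cdots\ p_{n_p}I_r\,]$, where $r=n$ for a constant output matrix and $r=n+n_y$ otherwise.

All systems are assumed *well posed*, i.e., $\det(I-\Delta(p)D_z)\ne0$ on $\mathbb P$. Such parameters form a nonempty open subset of $\Theta$. For $p\in\mathbb P^L$, the behavior $\mathfrak B_p\subseteq\mathbb R^{n_wL}$ is the space of all $w$ generated on $[1,L]$ from arbitrary $x(1)$ and $u$.

### B. Problem statement

A *lifting* $\Phi$ of depth $L$ assigns to each $p\in\mathbb P^L$ a linear map $\Phi(p)$ from $\mathbb R^{n_wL}$ into a fixed real vector space. For recorded data $(\breve w,\breve p)$ of length $N_d$, define

$$
\phi_j=\Phi(\breve p_{[j,j+L-1]})\,\breve w_{[j,j+L-1]},\qquad \mathcal H_\Phi=[\,\phi_1\ \cdots\ \phi_{N_d-L+1}\,].
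$$

The associated data-driven representation accepts a candidate $(w,p)$ if

$$
\mathcal H_\Phi\, g=\Phi(p)w\quad\text{for some }g. \tag{3}
$$

The choice $\Phi(p)w=w$ gives Willems' representation. The choice $\Phi(p)w=w'$ gives that of [1], up to row operations.

**Problem 1.** For which model classes is there a lifting, chosen without knowledge of $\theta$, such that (3) describes the behavior of a generic system with a number of columns polynomial in $n$?

## III. Data-driven representation for $r<n_y$

### A. Properties of the behavior

**Definition 1.** The system is *regular* if

1. $\begin{bmatrix}A-\lambda I&B\\C&D\end{bmatrix}$ has full column rank for all $\lambda\in\mathbb C$, and
2. either $D$ has full column rank, or $D=0$ and $CB$ has full column rank.

It is *reachable* if $u_{[1,n]}\mapsto x(n+1)$ is onto for some $p\in\mathbb P^n$.

For $r=0$, regularity is observability of $(A,C)$, which the observer form always has.

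**Lemma 1.** *If $r<n_y$, a generic system in $\Theta$ is regular and reachable.*

As in [1], we form an LTI embedding. We discard (2) and replace $w'_{[1,L]}$ in (1) by an unstructured vector $\omega$, of which $y$ and $u'$ are subvectors. Put $L'=L$ if $D$ has full column rank, and $L'=L-1$ otherwise.

**Lemma 2.** *Let the system be regular and $L\ge n$. In the LTI embedding, $x_{[1,L]}$, $v_{[1,L']}$ and $z_{[1,L']}$ are linear functions of $\omega$.*

### B. The fundamental lemma

Lemma 2 turns the hidden equation (2) into a linear relation between $\omega$ and the products $p_j(k)\omega$. This motivates the liftings

$$
\Phi_\tau(p)w=\mathrm{col}\big(1,p(\tau),\dots,p(L)\big)\otimes w'_{[1,L]},\qquad 1\le\tau\le L,
$$

which have

$$
N_\tau=\big(1+n_p(L-\tau+1)\big)(1+n_p)n_wL
$$

features. They depend on neither $r$ nor $\Delta$. Let $\mathcal V_\tau$ be the span of all $\Phi_\tau(p)w$ with $p\in\mathbb P^L$ and $w\in\mathfrak B_p$.

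**Theorem 1 (Fundamental lemma).** *Let the system be regular, let $L\ge n$, and suppose that $\mathrm{image}(\mathcal H_{\Phi_\tau})=\mathcal V_\tau$. Then, for every $p\in\mathbb P^L$:*

1. *If $\tau=1$, then (3) holds if and only if $w\in\mathfrak B_p$.*
2. *If $n\le\tau<L$, the same equivalence holds for all $w$ such that $(w,p)_{[1,\tau]}$ is a trajectory. Given this initial trajectory and $u_{[\tau+1,L]}$, exactly one $y_{[\tau+1,L]}$ satisfies (3), and it is the response of the system.*

*Proof.* See Appendix B. ∎

### C. Input design

**Proposition 1.** *Let the system be reachable, with any initial state. Draw $(\breve u(k),\breve p(k))$ independently from a density on $\mathbb R^{n_u}\times\mathbb P$. Then, for the lifting $\Phi_\tau$, almost surely*

$$
\mathrm{rank}\,[\,\phi_{n+1}\ \cdots\ \phi_{n+M}\,]=\min\{M,\dim\mathcal V_\tau\}\quad\text{for all }M. \tag{4}
$$

*In particular, $N_d=n+L-1+N_\tau$ samples almost surely give $\mathrm{image}(\mathcal H_{\Phi_\tau})=\mathcal V_\tau$.*

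The dimension of $\mathcal V_\tau$ need not be known: one can stop the first time the rank in (4) fails to increase.

With $\tau=n$ and $L=n+1$, Theorem 1 gives an exact one-step predictor, which can be iterated over any horizon. Hence, for a generic system with $r<n_y$,

$$
N_d=2n+(1+2n_p)(1+n_p)n_w(n+1) \tag{5}
$$

samples almost surely suffice for exact simulation under every scheduling sequence.

## IV. Lower bounds for $r\ge n_y$

For the converse we require much less than exactness. The representation must accept the true trajectories and reject something.

**Definition 2.** A subspace $\mathcal S$ of the feature space is *discriminating* for $\theta$ if, for almost all $p\in\mathbb P^L$,

$$
\mathfrak B_p\subseteq\{w\mid\Phi(p)w\in\mathcal S\}\ne\mathbb R^{n_wL}.
$$

Let $M_\Phi(\theta)$ be the least dimension of such a subspace, or $\infty$ if there is no finite-dimensional one.

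If (3) is an exact representation or an exact predictor, as in Theorem 1, then its column span is discriminating. Thus $M_\Phi(\theta)$ is a lower bound on the number of columns, however the data were generated and however many experiments were used.

We call $\Phi$ *monomial* if each feature is one entry of $w_{[1,L]}$ times a monomial in the entries of $p_{[1,L]}$.

**Theorem 2 (Converse).** *Let $r\ge n_y$, $m=\lfloor n/n_y\rfloor$ and $h=\min\{m-1,\lfloor r/n_y\rfloor\}$. Fix any lifting $\Phi$ of any depth. For generic $\theta\in\Theta$:*

1. $M_\Phi(\theta)\ge 2^{\sqrt{2(m-1)}-1}-1$;
2. $M_\Phi(\theta)\ge 2^h-1$;
3. *if $\Phi$ is monomial and has fewer than $m2^{m-1}$ features, no discriminating subspace exists.*

*Proof.* See Appendix D. ∎

For unstructured affine models, $r\ge n$ and Item 2 gives $2^{m-1}-1$. For fixed $n_u,n_y,n_p$, the answer to Problem 1 is therefore: **exactly the classes with $r<n_y$.**

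The exceptional set must depend on $\Phi$, since a lifting can have a particular model built into it. The theorem concerns representations of the form (3). It does not bound the data needed for nonlinear parameter identification.

The proof measures how strongly parameters and scheduling are coupled in an equation of the system. For a polynomial vector $f(t,\sigma)$, the *separation rank* $\mathrm{sr}(f)$ is the least $N$ such that

$$
f(t,\sigma)=\textstyle\sum_{i=1}^N c_i(t)\psi_i(\sigma),
$$

with scalar polynomials $c_i$ and polynomial vectors $\psi_i$. Equivalently, it is the rank of the coefficient matrix whose rows are indexed by monomials in $t$, and whose columns are indexed by an entry of $f$ and a monomial in $\sigma$.

A representation with $M$ columns, valid on a dense set of systems, yields an input-output equation of separation rank at most $M+1$. When $r\ge n_y$, invariant zeros impose interpolation conditions on such an equation. The next result shows that these conditions are costly, however large $L$ is.

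**Proposition 2.** *Let $t=(\lambda_i,\gamma_i)_{i=1}^{\ell}$ and $\sigma=(\sigma_1,\dots,\sigma_L)$. If $0\ne\zeta\in\mathbb R[t,\sigma]^L$ satisfies*

$$
\sum_{k=1}^L\lambda_i^k(1-\gamma_i\sigma_k)\,\zeta_k=0,\qquad i=1,\dots,\ell, \tag{6}
$$

*then $\mathrm{sr}(\zeta)\ge2^{\sqrt{2\ell}-1}$.*

*Proof.* See Appendix C. ∎

## V. Examples

Consider the following system with one input, scalar scheduling and $r=1$:

$$
s(k)=p(k)\sum_{i=1}^na_is(k-i)+u(k),
$$

$$
y_1(k)=\sum_{i=1}^nb_is(k-i),\qquad y_2(k)=\sum_{i=1}^n\tilde b_is(k-i).
$$

With state $\mathrm{col}(s(k-1),\dots,s(k-n))$, it is reachable. It is regular if $(b_1,\tilde b_1)\ne0$ and the polynomials $\sum b_i\lambda^{n-i}$ and $\sum\tilde b_i\lambda^{n-i}$ are coprime.

**Example 1 (The SA lifting is insufficient).** Take $n=3$, $a=(0,1,0)$, $b=(1,0,0)$ and $\tilde b=(0,0,1)$. Parametrize trajectories by the free signals $s$ and $p$, so that $u(k)=s(k)-p(k)s(k-2)$. Among the entries of $w'$, the monomial $p(k)s(k-2)$ occurs only in $u(k)$, and $p(k)^2s(k-2)$ occurs only in $p(k)u(k)$. Hence no linear relation among these entries involves the input, at any depth. The system is regular, so $\Phi_1$ represents it exactly. ◀

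**Example 2 (Removing a sensor).** Let the coefficients be generic. With both outputs, (5) gives $20n+18$ samples. Without $y_2$, the family contains the systems used to prove Items 1 and 3 of Theorem 2, and those proofs apply unchanged.

For $n=30$, two sensors need at most 618 samples, whereas with one sensor a monomial lifting needs more than $10^{10}$ features. For $n=201$, two sensors need at most 4038 samples, whereas with one sensor any lifting needs at least 524287 columns. ◀

## VI. Conclusions

For generic systems in the classes considered, a fundamental lemma of the form (3) and of polynomial size exists precisely when the outputs outnumber the hidden scheduled channels. In that case a quadratic lifting suffices. Otherwise, no choice of scheduling functions, depth or experiment removes the superpolynomial growth.

We do not know whether the square root in Item 1 of Theorem 2 is necessary for arbitrary liftings. Approximate representations, noisy data, and liftings nonlinear in $w$ are not covered.

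## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Since $r<n_y\le n$, the second regularity condition is generic. Under that condition, any nonzero kernel vector $(\xi,\eta)$ of the pencil in Definition 1 has $\xi\ne0$.

Work over $\mathbb C$. The pairs $(\lambda,[\xi:\eta])$ with $\xi\neq0$ form a variety of dimension $n+r$. For each pair, the kernel equation imposes $n+n_y$ independent affine conditions on $(A,C)$. The parameters admitting such a pair therefore lie in an algebraic set of dimension at most $\dim\Theta+r-n_y<\dim\Theta$.

For reachability, fix $p\in\mathbb P^n$. The maximal minors of the input-to-state map are rational in $\theta$. They are not all zero when $(A,B_u)$ is controllable and all other parameters vanish. ∎

*Proof of Lemma 2.* By linearity, it suffices to show that $\omega=0$ forces the stated signals to vanish. Following the standard argument for strong observability, put $\mathcal X_0=\mathbb R^n$ and

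$$
\mathcal X_{j+1}=\{x\mid \exists v:\ Cx+Dv=0,\ Ax+Bv\in\mathcal X_j\}.
$$

These spaces decrease and are stationary from $j=n$ on. Hence there is a linear map $K$ such that $C+DK$ vanishes on $\mathcal X_n$ and $(A+BK)\mathcal X_n\subseteq\mathcal X_n$. A complex eigenvector of this restriction would contradict regularity, so $\mathcal X_n=\{0\}$. Thus $\omega=0$ gives $x(1)=0$.

Suppose $x(k)=0$ with $k\le L'$. Then $0=y(k)=Dv(k)$ and, if $D=0$, also $0=y(k+1)=CBv(k)$. In either case $v(k)=0$, so $z(k)=0$ and $x(k+1)=0$. Induction completes the proof. ∎

## Appendix B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Every trajectory satisfies (3), by the definition of $\mathcal V_\tau$.

For the converse, let $\mathcal E$ be the space of vectors $\omega$ admitted by the LTI embedding. By Lemma 2, there are matrices $V_k,Z_k$ such that $v(k)=V_k\omega$ and $z(k)=Z_k\omega$ on $\mathcal E$, for $k\le L'$. Write a feature vector as $(\omega,(\omega_{k,j}))$, where $\omega_{k,j}$ is the block corresponding to $p_j(k)w'_{[1,L]}$. The conditions

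$$
\omega\in\mathcal E,\qquad V_k\omega=\textstyle\sum_j\Delta_jZ_k\omega_{k,j}\quad(\tau\le k\le L')
$$

are linear and hold for every lifted trajectory. They therefore hold on $\mathcal V_\tau$.

If $(w,p)$ satisfies (3), it follows that there are $x,v,z$ satisfying (1) on the window and (2) for $\tau\le k\le L'$. If $L'=L-1$, then $D=0$ and $v(L)$ does not affect the window. By well-posedness, we can redefine $v(L)$ and $z(L)$ so that (2) also holds at $L$. This proves Item 1.

For Item 2, apply Lemma 2 on $[1,\tau]$. For $k<\tau$, the signals $v(k),z(k)$ just found coincide with those of the initial trajectory, so (2) holds there too. The initial trajectory also determines $x(1)$. By well-posedness, the response exists and is unique. ∎

*Proof of Proposition 1.* Reachability is the nonvanishing of a rational minor, so it holds for almost every $p\in\mathbb P^n$. Consequently, given all samples before time $j$, the state $x(j+n)$ has a density. It is independent of the inputs and scheduling from time $j+n$ on.

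Any $M$ consecutive columns form a rational matrix in the starting state, the inputs and the scheduling. Let $d(M)$ be its generic rank, with $d(0)=0$. By the previous paragraph, $[\,\phi_j\cdots\phi_{j+M-1}\,]$ almost surely has rank $d(M)$ for all $j>n$ and all $M$.

Suppose that $d(M+1)=d(M)<\dim\mathcal V_\tau$. Almost surely, for every $j>n$, the column $\phi_{j+M}$ lies in the span of its $M$ predecessors. Hence all $\phi_j$ with $j>n$ lie in

$$
\mathcal S=\mathrm{span}\{\phi_{n+1},\dots,\phi_{n+M}\}\subsetneq\mathcal V_\tau.
$$

Condition on the first $n+M+L-1$ samples, which determine $\mathcal S$. Choose a functional that vanishes on $\mathcal S$ but not on $\mathcal V_\tau$. Its value on $\phi_{2n+M+L}$ is a nonzero rational function of a random vector with a density. This value is almost surely nonzero, a contradiction. So $d(M)$ increases by one at each step until it reaches $\dim\mathcal V_\tau\le N_\tau$. ∎

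## Appendix C. Proof of Proposition 2

We need a variant of the classical edge-isoperimetric inequality [16].

**Lemma 3.** *Let $\mathcal A\subseteq X_0\times X_1\times\dots\times X_q$ be finite and nonempty, and let $\pi_i$ delete coordinate $i$. Then*

$$
\sum_{i=1}^q\big(|\mathcal A|-|\pi_i\mathcal A|\big)\le\tfrac12|\mathcal A|\log|\mathcal A|.
$$

*Proof.* Use induction on $|\mathcal A|$. If coordinates $1,\dots,q$ are constant on $\mathcal A$, the left side is zero. Otherwise, split $\mathcal A$ according to the values of a nonconstant coordinate $i\ge1$ into two parts of sizes $a,b\ge1$. The terms with index different from $i$ are additive over the parts. Term $i$ exceeds the sum of its values on the parts by the overlap of their projections, which is at most $\min(a,b)$. Finally,

$$
(a+b)\log(a+b)-a\log a-b\log b\ge2\min(a,b),
$$

by concavity of the binary entropy. ∎

Fix a monomial order. For a finite-dimensional space $\mathcal G$ of polynomials, let $\mathrm{lead}(\mathcal G)$ be the set of exponents of leading monomials of its nonzero elements. Gaussian elimination gives $|\mathrm{lead}(\mathcal G)|=\dim\mathcal G$.

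*Proof of Proposition 2.*

**Step 1: Separating the time indices.** For $\kappa\ne0$, the vector $(\kappa^k\zeta_k(\kappa\lambda,\gamma,\sigma))_k$ solves (6) and has the same separation rank as $\zeta$. Its leading coefficient in $\kappa$ is a nonzero solution. This coefficient is a limit of rescalings, so its separation rank is no larger.

We may therefore assume that the nonzero $\zeta_k$ are homogeneous in $\lambda$, of pairwise different degrees. The coefficient matrix of $\zeta$ is then block diagonal, and

$$
N:=\mathrm{sr}(\zeta)=\textstyle\sum_kN_k,\qquad N_k:=\mathrm{sr}(\zeta_k).
$$

**Step 2: Two spaces of equal dimension.** Let $\mathcal F_k\subset\mathbb R[\sigma]$ be spanned by the polynomials $\zeta_k(t_0,\cdot)$, and let $\mathcal C_k\subset\mathbb R[t]$ be spanned by the polynomials $\zeta_k(\cdot,\sigma_0)$, over all real $t_0$ and $\sigma_0$. Both have dimension $N_k$.

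Arrange the values of $(\zeta_k,\sigma_k\zeta_k)_k$ in an array, with rows indexed by an entry and a point $t_0$, and columns indexed by $\sigma_0$. Its row space is

$$
\mathcal U=\textstyle\sum_k(\mathcal F_k+\sigma_k\mathcal F_k).
$$

Its column space is a subspace $\mathcal W$ of $\bigoplus_k(\mathcal C_k\oplus\mathcal C_k)$. Thus $d:=\dim\mathcal U=\dim\mathcal W$ satisfies $1\le d\le2N$.

**Step 3: The scheduling side.** If $\mu\in\mathrm{lead}(\mathcal F_k)$, then both $\mu$ and $\mu+e_k$ belong to $\mathrm{lead}(\mathcal U)$. So $\mu$ is not the highest point of $\mathrm{lead}(\mathcal U)$ on its line in direction $k$. It follows that $N_k\le d-|\pi_k\mathrm{lead}(\mathcal U)|$. Summing over $k$ and applying Lemma 3 gives

$$
N\le\tfrac12d\log d. \tag{7}
$$

**Step 4: The parameter side.** Define

$$
T_i:\bigoplus_k(\mathcal C_k\oplus\mathcal C_k)\to\mathbb R[t],\qquad (f_k,\tilde f_k)_k\mapsto\sum_k\lambda_i^k(f_k-\gamma_i\tilde f_k).
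$$

By (6), $\mathcal W\subseteq\ker T_i$, so $d\le2N-\mathrm{rank}\,T_i$.

Write exponents in $t$ as $\mu=(\mu_1,\dots,\mu_\ell)$, where $\mu_i\in\mathbb Z^2$ belongs to $(\lambda_i,\gamma_i)$. Consider the set

$$
\mathcal A=\Big\{\big((k,\varepsilon)+\textstyle\sum_j\mu_j,\ \mu_1,\dots,\mu_\ell\big)\ \Big|\ 1\le k\le L,\ \varepsilon\in\{0,1\},\ \mu\in\mathrm{lead}(\mathcal C_k)\Big\},
$$

with coordinates numbered $0,\dots,\ell$. It has $2N$ elements.

Deleting coordinate $i\ge1$ retains exactly the information $(\mu_j)_{j\ne i}$ and $\mu_i+(k,\varepsilon)$. This is the exponent of $\lambda_i^k\gamma_i^\varepsilon t^\mu$. That exponent lies in $\mathrm{lead}(\mathrm{image}\,T_i)$, because the image contains $\lambda_i^k\gamma_i^\varepsilon\mathcal C_k$. Hence $\mathrm{rank}\,T_i\ge|\pi_i\mathcal A|$, and $d\le|\mathcal A|-|\pi_i\mathcal A|$. Summing over $i$ and applying Lemma 3 gives

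$$
\ell d\le N\log(2N). \tag{8}
$$

Combining (7) and (8) yields $2\ell\le\log d\cdot\log(2N)\le(\log(2N))^2$, which is the claim. ∎

## Appendix D. Proof of Theorem 2

The statements are trivial for $m=1$, so let $m\ge2$. Multiply the matrix of the map $(x(1),u)\mapsto w$ by $\prod_{k=1}^L\det(I-\Delta(p(k))D_z)$. This gives a polynomial matrix $O(\theta,p)$, whose image is $\mathfrak B_p$ for well-posed $\theta$ and $p\in\mathbb P^L$. An *annihilator* is a nonzero polynomial row $\alpha(\theta,p)$ with $\alpha O=0$.

### A. From liftings to polynomial annihilators

We use the following elementary fact.

**(F)** Consider any family of homogeneous linear equations in finitely many unknowns, with coefficients polynomial in a parameter. Its solution space over the rational functions has a polynomial basis. At a generic parameter value, this basis evaluates to a basis of the solutions of the evaluated equations.

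Indeed, choose a maximal independent subfamily, clear denominators in a basis of its kernel, and avoid the zeros of a nonzero maximal minor of each.

**Lemma 4.** *If $M_\Phi(\theta)\le M<\infty$ on a dense set, there is an annihilator with $\mathrm{sr}(\alpha)\le M+1$.*

*Proof.* A finite union of non-dense sets is not dense. Also, every dense set has a countable dense subset, since finitely many points suffice for the polynomials of each degree. After lowering $M$ if necessary, we thus have a countable dense set $X$ and discriminating subspaces $\mathcal S_\theta$ of dimension $M$ for $\theta\in X$. Intersecting the corresponding sets of full measure, we find a countable dense $Y\subset\mathbb P^L$ on which the condition of Definition 2 holds for every $\theta\in X$.

For $(\theta,p)\in X\times Y$, choose $\xi_{\theta,p}\in\mathrm{image}\,\Phi(p)\setminus\mathcal S_\theta$. There is a linear map $\Pi$ into $\mathbb R^{M+1}$ that is injective on each of the countably many spaces $\mathcal S_\theta\oplus\mathbb R\xi_{\theta,p}$. For instance, independent Gaussian values on a basis of their sum work almost surely. Let $c(\theta)$ be a nonzero normal to $\Pi\mathcal S_\theta$, and put $\Psi(p)=\Pi\Phi(p)$. On $X\times Y$,

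$$
c(\theta)^\top\Psi(p)\ne0,\qquad c(\theta)^\top\Psi(p)O(\theta,p)=0.
$$

It remains to replace $c$ and $\Psi$ by polynomials. Apply (F), with parameter $\theta$, to the equations $c^\top\Psi(p)O(\theta,p)=0$ for $p\in Y$. At a generic $\theta_0\in X$, the vector $c(\theta_0)$ is a combination of the evaluated basis vectors. So, for each $p\in Y$, some basis vector has a nonzero product with $\Psi(p)$. One basis vector $\tilde c(\theta)$ has this property for all $p$ in a dense subset $Y'\subseteq Y$.

Next apply (F), with parameter $p$, to the equations on an unknown matrix $Z$ which say that all $\theta$-coefficients of $\tilde c(\theta)^\top ZO(\theta,p)$ vanish. At a generic $p_0\in Y'$, the matrix $\Psi(p_0)$ is a solution with $\tilde c^\top\Psi(p_0)\ne0$. Hence some polynomial solution $\tilde\Psi(p)$ has $\tilde c^\top\tilde\Psi\ne0$. Take $\alpha=\tilde c^\top\tilde\Psi$. ∎

### B. Restriction to cascades

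**Lemma 5.** *Let $\alpha$ be an annihilator, let $\theta(t)$ be a rational map into $\Theta$, and put $p(k)=\sigma_k\bar p$. There is a nonzero polynomial row $\tilde\alpha(t,\sigma)$ that annihilates the restricted matrix $O$ and satisfies $\mathrm{sr}(\tilde\alpha)\le\mathrm{sr}(\alpha)$.*

*Proof.* Expand $\alpha(\theta(t)+\eta,(\sigma_k\bar p)_k+\eta')$ in new variables $(\eta,\eta')$. Choose a monomial of least total degree with a nonzero coefficient $\tilde\alpha$. The coefficient of this monomial in $\alpha O=0$ is $\tilde\alpha$ times the restricted $O$. Each product in a separated expansion of $\alpha$ contributes at most one product to $\tilde\alpha$. Finally, clear the denominators, which involve only $t$. ∎

We restrict to cascades of $n_y$ identical single-input single-output blocks. Block $j$ has input $y_{j-1}$ and output $y_j$, where $y_0:=u_1$, and has the form

$$
\xi(k+1)=(A_0+\sigma_kB_0K_0)\xi(k)+b_0y_{j-1}(k),\qquad y_j(k)=c_0\xi(k).
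$$

If its order is at most $m$ and $B_0$ has at most $\lfloor r/n_y\rfloor$ columns, the cascade belongs to $\Theta$. To see this, put the couplings between blocks into $A$, and use a right inverse of $\Delta(\bar p)$ to realize the matrices $K_0$ through $C_z$. All entries outside $A,B,B_u,C,C_z$ are zero, as are those of unused states, inputs and channels.

The coefficients of unused inputs in $\tilde\alpha$ vanish, so

$$
\tilde\alpha w=\sum_{j=0}^{n_y}\sum_{k=1}^L\alpha_{j,k}\,y_j(k).
$$

By Lemmas 4 and 5, Items 1 and 2 follow from the corresponding lower bounds on $\mathrm{sr}(\tilde\alpha)$.

### C. Proof of Item 1

Use blocks with one scheduled channel:

$$
R_{j,k}:=s_j(k)-\sigma_k\sum_{i=1}^ma_is_j(k-i)-y_{j-1}(k)=0,\qquad y_j(k)=\sum_{i=1}^mb_is_j(k-i).
$$

Write $a(\lambda)=\sum a_i\lambda^{-i}$ and $b(\lambda)=\sum b_i\lambda^{-i}$. With $\ell=m-1$, choose

$$
b(\lambda)=\lambda^{-m}\prod_{i=1}^\ell(\lambda-\lambda_i),\qquad a_m=0,\qquad a(\lambda_i)=\gamma_i\quad(i=1,\dots,\ell).
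$$

By interpolation, the coefficients are rational in $t=(\lambda_i,\gamma_i)_i$.

Regard $\tilde\alpha w$ and $R_{j,k}$ as linear forms in the samples of $y_0,s_1,\dots,s_{n_y}$. Use $R_{j,k}$ to eliminate $s_j(k)$, in order of decreasing $k\ge1$. The remainder involves only the free initial states and input, so it is zero. Hence $\tilde\alpha w=\sum_{j,k}\zeta_{j,k}R_{j,k}$ with $\zeta_{j,k}\in\mathbb R(t)[\sigma]$.

Comparing coefficients of $y_0$ gives $\zeta_{1,k}=-\alpha_{0,k}$. Substituting $s_j(k)=\lambda^k$, with $y_0$ and the other $s$-signals zero, gives

$$
b(\lambda)\sum_k(\alpha_{j,k}+\zeta_{j+1,k})\lambda^k=\sum_k\lambda^k\big(1-\sigma_ka(\lambda)\big)\zeta_{j,k}, \tag{9}
$$

where $\zeta_{n_y+1,k}=0$. Thus $\zeta_{j,\cdot}=0$ implies $\zeta_{j+1,\cdot}=-\alpha_{j,\cdot}$.

Since $\tilde\alpha\ne0$, some $\zeta_{j,\cdot}$ is nonzero, and the first such vector equals $-\alpha_{j-1,\cdot}$. It is therefore polynomial and has separation rank at most $\mathrm{sr}(\tilde\alpha)$. Setting $\lambda=\lambda_i$ in (9) shows that it solves (6). Proposition 2 gives $\mathrm{sr}(\tilde\alpha)\ge2^{\sqrt{2(m-1)}-1}$. ∎

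### D. Proof of Item 2

Use blocks of order $h+1$ with $h$ scheduled channels and parameters $t=(\gamma_1,\dots,\gamma_h)$:

$$
\xi_1(k+1)=y_{j-1}(k),\qquad \xi_{i+1}(k+1)=(\gamma_i+\sigma_k)\xi_i(k),\qquad y_j=\xi_{h+1}.
$$

Over the rational functions, the first $h+1$ samples of each output are free. The later ones satisfy

$$
y_j(k+h+1)=Q_k\,y_{j-1}(k),\qquad Q_k=\prod_{i=1}^h(\gamma_i+\sigma_{k+i}).
$$

Elimination as above expresses $\tilde\alpha w$ as a combination of these equations with polynomial multipliers $\zeta_{j,k}$. For the first $j$ with a nonzero multiplier, $\alpha_{j-1,k}=-Q_k\zeta_{j,k}$. So some entry of $\tilde\alpha$ is a nonzero multiple of some $Q_k$.

Such a multiple has separation rank at least $2^h$, by the leading-diagonal argument of [15, Sec. 6.5], which we recall. Give generic values to the $\sigma$-variables absent from $Q_k$. Then pass successively to the highest homogeneous part in each pair $(\gamma_i,\sigma_{k+i})$. This preserves divisibility by $Q_k$ and, being a limit of rescalings, does not increase the separation rank.

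In the resulting polynomial, the $\gamma$-monomial and the $\sigma$-monomial of each term determine one another. Its separation rank is therefore its number of terms. Setting all $\sigma_{k+i}=1$ preserves that number and leaves a nonzero multiple of $\prod_{i\le h}(1+\gamma_i)$. Its highest and lowest coefficients in $\gamma_h$ occur in different degrees, and both are nonzero multiples of $\prod_{i<h}(1+\gamma_i)$. By induction, it has at least $2^h$ terms. ∎

### E. Proof of Item 3

Suppose that $\Phi$ is monomial with $N$ features, and that a dense set of parameters admits discriminating subspaces. For each such $\theta$, some normal $c$ to the subspace satisfies $c^\top\Phi\ne0$ and $c^\top\Phi O(\theta,\cdot)=0$, as polynomials in $p$. By (F), there is an annihilator of the form $\tilde c(\theta)^\top\Phi(p)$.

This annihilator involves at most $N$ pairs consisting of an entry and a scheduling monomial. The construction in Lemma 5 sends each monomial in $p$ to a constant times one monomial in $\sigma$. Part C therefore gives a nonzero solution $\zeta_k=\sum_\mu\zeta_k^{(\mu)}(t)\sigma^\mu$ of (6) with at most $N$ nonzero coefficients $\zeta_k^{(\mu)}$.

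For each nonzero coefficient, draw the lattice edge $\{\mu,\mu+e_k\}$. At an endpoint $\mu$, the coefficient of $\sigma^\mu$ in (6) reads

$$
\sum_k\lambda_i^k\zeta_k^{(\mu)}-\sum_k\lambda_i^k\gamma_i\,\zeta_k^{(\mu-e_k)}=0,\qquad i=1,\dots,\ell.
$$

This is a nontrivial dependence over $\mathbb R(t)$ among distinct columns $(\lambda_i^k\gamma_i^\varepsilon)_{i=1}^\ell$, one for each incident edge. Any $\ell$ or fewer such columns are independent, because the terms of a maximal minor are distinct monomials. Hence every vertex has degree at least $\ell+1=m$.

If the graph has $q$ vertices, it thus has at least $mq/2$ edges. By Lemma 3, it has at most $\tfrac12q\log q$ edges. Therefore $q\ge2^m$ and $N\ge m2^{m-1}$. ∎
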